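# No finite block length reaches the private capacity threshold of full-rank channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The private and the quantum capacity of a channel are limits of entropic quantities over arbitrarily many channel uses. We ask whether finitely many uses suffice to locate the noise level at which these capacities vanish. For the private capacity we show that they never do if the channel at the threshold has a positive definite Choi matrix. In particular, for every $n$ there is an interval of qubit depolarizing channels with positive private capacity and zero private information on $n$ uses. The theorem also covers classical-quantum wiretap channels in which the receiver's states have full rank and the eavesdropper's states have linearly independent supports.

For quantum communication we prove a dichotomy. A finite-dimensional channel with zero coherent information on some full-rank input has zero quantum capacity if and only if it is both degradable and antidegradable.

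Finally we show that the concatenated quantum polar coding scheme exceeds the optimized coherent information of the depolarizing channel for error probabilities between $0.1839$ and $0.1892$.

# 1 Introduction

The most basic question about a noisy channel is whether it can be used at all. For classical channels one use decides this, both for plain and for secret communication. For quantum channels the coding theorems [1, 2] involve the *coherent information* and the *private information* of $n$ uses, and the capacity is positive as soon as the corresponding quantity is positive for some $n$. A family of increasingly noisy channels therefore has one *threshold* for each $n$, and the true threshold is their supremum.

These thresholds do depend on $n$. Degenerate codes raise the threshold of the coherent information for the depolarizing channel [3], and numerical searches found the same effect for many other Pauli channels [4, 5]. Repetition codes with added noise raise the threshold of the private information [6]. At low noise, in contrast, one use gives the quantum capacity [7, 8].

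Cubitt et al. [9] constructed, for every $n$, a channel with positive quantum capacity and zero coherent information on $n$ uses. Its dimension grows with $n$. They asked whether the dimension can be bounded, and whether there is an analogue for the private capacity. The first question was recently answered with the qubit depolarizing channel [7]. The private information is known to be superadditive for any number of uses, again in growing dimension [10]. More recently the private capacity was shown to superactivate [11], and comparisons of Fisher information were shown to certify that it vanishes [12].

A related question concerns explicit codes. The concatenated polar scheme of Renes, Sutter, Dupuis and Renner [13] achieves at least the coherent information. Whether it can achieve more was left open there, and is among the open problems in Hirche's thesis [14], the starting point of this work.

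Our main result answers the two questions of [9] together, and shows that no special construction is needed. Take any continuous family of channels whose member at the private capacity threshold has a positive definite Choi matrix. Then for every $n$ the private information of $n$ uses vanishes strictly before this threshold (Theorem 3). The qubit depolarizing channel is an example. The reason is that at a finite-letter threshold the receiver and the eavesdropper are tied, and a longer code can break the tie.

We then treat ties for the coherent information, with no rank assumption on the channel. If a full-rank input has zero coherent information, the quantum capacity is positive unless receiver and environment can simulate each other (Theorem 5). Hence every qubit Pauli channel at which the hashing bound vanishes has positive quantum capacity, except for complete dephasing up to a Pauli rotation. Lastly, for qubit-input channels we give a single-letter condition under which the scheme of [13] exceeds the coherent information of the maximally mixed input (Theorem 10).

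Section 2 fixes notation and introduces wiretap channels. Section 3 is about private communication. Section 4 is about quantum communication, with the dichotomy in Section 4.1 and polar codes in Section 4.2. Section 5 collects open questions and concludes.

# 2 Preliminaries

## 2.1 Notation and definitions

All Hilbert spaces are finite dimensional and logarithms are natural. We write $H$ for the von Neumann entropy and $D$ for the relative entropy.

Let $\sigma\geq0$ have eigenvalues $s_i$, and let $X$ be Hermitian with entries $X_{ij}$ in an eigenbasis of $\sigma$. The Kubo–Mori Fisher information is

$$
K_\sigma(X)=\int_0^\infty \operatorname{tr}\big[X(\sigma+t)^{-1}X(\sigma+t)^{-1}\big]dt
=\sum_{i,j}|X_{ij}|^2\int_0^\infty\frac{dt}{(s_i+t)(s_j+t)} . \tag{2.1}
$$

It is finite exactly when $X$ is supported within the support of $\sigma$. In that case we restrict to this support. The last integral is then $(\log s_i-\log s_j)/(s_i-s_j)$, and $-K_\sigma(X)$ is the second derivative of $H(\sigma+\epsilon X)$ at $\epsilon=0$. Quotients with $s_i=s_j$ are understood as limits.

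For a state $\sigma>0$, traceless $X$ and fixed real $\alpha$ we have

$$
D(\sigma+\epsilon X\|\sigma)=\tfrac{\epsilon^2}{2}K_\sigma(X)+O(\epsilon^3),\qquad
\operatorname{tr}\big[(\sigma+\epsilon X)^\alpha\sigma^{1-\alpha}\big]=1-\tfrac{\epsilon^2}{2}C^\alpha_\sigma(X)+O(\epsilon^3), \tag{2.2}
$$

where

$$
C^\alpha_\sigma(X)=\sum_{i,j}|X_{ij}|^2\,\frac{(s_i^\alpha-s_j^\alpha)(s_i^{1-\alpha}-s_j^{1-\alpha})}{(s_i-s_j)^2}. \tag{2.3}
$$

Indeed, with divided differences of $f(s)=s^\alpha$, the coefficient of $\epsilon^2$ in the trace is $\sum_{i,j}|X_{ij}|^2s_i^{1-\alpha}f[s_i,s_i,s_j]$, and symmetrizing in $i,j$ gives (2.3). The expression (2.3) is an entire function of $\alpha$, and at $\alpha=2$ it equals $-2\operatorname{tr}[X\sigma^{-1}X]$.

We will also need standard bounds on state discrimination. Suppose a bit $U$ selects a state of a system $Y$, namely $\rho=\sum_i r_i|e_i\rangle\langle e_i|$ with probability $q$ and $\sigma=\sum_j s_j|f_j\rangle\langle f_j|$ otherwise. For $0<\alpha<1$ the optimal error probability $p_e$ satisfies [15, 16]

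$$
\frac12\sum_{i,j}\min\{qr_i,(1-q)s_j\}\,|\langle e_i|f_j\rangle|^2\;\leq\; p_e\;\leq\; q^\alpha(1-q)^{1-\alpha}\operatorname{tr}[\rho^\alpha\sigma^{1-\alpha}]. \tag{2.4}
$$

The min-entropy bound and Fano's inequality [13, Lemma 5] give

$$
p_e\leq H(U|Y)\leq p_e\log(e/p_e). \tag{2.5}
$$

A channel $\mathcal N$ has an isometric extension $V:A\to BE$ and a complementary channel $\mathcal N^c$. Its coherent information and quantum capacity [1] are

$$
I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho)),\qquad
Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),\qquad
Q(\mathcal N)=\sup_n\tfrac1nQ^{(1)}(\mathcal N^{\otimes n}).
$$

The channel is *degradable* if $\mathcal N^c$ is $\mathcal N$ followed by a channel, and *antidegradable* if $\mathcal N^c$ is degradable. Antidegradable channels have $Q=0$. The qubit depolarizing channel with error probability $p$ is

$$
\mathcal D_p(\rho)=\lambda\rho+(1-\lambda)I/2,\qquad \lambda=1-4p/3 .
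$$

## 2.2 Wiretap channels

A wiretap channel $W=(\mathcal B,\mathcal E)$ is given by its two marginal channels, to the receiver Bob and to the eavesdropper Eve. Their common input algebra $\mathcal A$ is either a full matrix algebra or, for classical input, the algebra of diagonal matrices. We abbreviate $X_B=\mathcal B(X)$ and $X_E=\mathcal E(X)$. A quantum channel $\mathcal N$ is identified with the pair $(\mathcal N,\mathcal N^c)$.

The private information and the private capacity [1, 2] are

$$
P^{(1)}(W)=\sup\big[I(U;B)-I(U;E)\big],\qquad P(W)=\sup_n\tfrac1nP^{(1)}(W^{\otimes n}),
$$

where the first supremum runs over finite ensembles of input states labelled by $U$. Thus $P^{(1)}(W)=0$ if and only if $H(\rho_E)-H(\rho_B)$ is concave in $\rho$, as in the classical case [17]. Equivalently,

$$
K_{\sigma_B}(X_B)\leq K_{\sigma_E}(X_E)\quad\text{for all states }\sigma>0\text{ and traceless Hermitian }X\text{ in }\mathcal A. \tag{2.6}
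$$

We say that $W$ has *full rank* if it satisfies two conditions.

- **(F1)** $\mathcal B(X)=(1-\delta)\mathcal B'(X)+\delta\operatorname{tr}[X]\,I/d_B$ for a channel $\mathcal B'$ and some $\delta\in(0,1)$.
- **(F2)** $\mathcal E(X)=\Theta\,\kappa(X)\,\Theta^\dagger$ for an injective operator $\Theta$ and a faithful unital $*$-representation $\kappa$ of $\mathcal A$.

Both conditions pass to tensor powers. They also pass to the restriction of $W$ to $\Pi\mathcal A\Pi$ for a nonzero projection $\Pi\in\mathcal A$, by restricting $\Theta$ to the range of $\kappa(\Pi)$. There are two main examples.

**Quantum channels with a positive definite Choi matrix.** Condition (F1) is immediate. If $J$ is the transpose of the Choi matrix, then

$$
V|\psi\rangle=(J^{1/2}_{A'B'}\otimes I_B)\,|\psi\rangle_{A'}\sum_b|b\rangle_{B'}|b\rangle_B
$$

is an isometric extension with $E=A'B'$. Hence $\mathcal N^c(X)=J^{1/2}(X\otimes I)J^{1/2}$, which is (F2). This formula holds for every channel and is continuous in $\mathcal N$.

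**Classical-quantum wiretap channels** for which all $\rho_x^B$ are positive definite and the supports of the $\rho_x^E$ are linearly independent. Here we take $\kappa(X)=\bigoplus_xX_{xx}I$ on $\bigoplus_x\operatorname{supp}\rho^E_x$, and $\Theta$ maps $(v_x)_x$ to $\sum_x(\rho_x^E)^{1/2}v_x$. The simplest case is a binary symmetric channel to Bob and two distinct pure states for Eve.

# 3 Wiretap Channel

In this section we prove our main result. We first show that, at zero private capacity, equality in (2.6) forces a whole family of further equalities. We then show that a full-rank channel violates one of them.

## 3.1 Equal Fisher information

If $\mathcal B$ is a degraded version of $\mathcal E$, equality in (2.6) is known to imply that the degradation can be reversed on the states concerned [18]. Comparisons of Rényi divergences under the less noisy order were studied in [19]. The next proposition assumes neither degradation nor full rank.

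**Proposition 1.** *Let $P(W)=0$. Suppose that $K_{\sigma_B}(X_B)=K_{\sigma_E}(X_E)$ for a state $\sigma>0$ and a traceless Hermitian $X$ in $\mathcal A$. Then $C^\alpha_{\sigma_B}(X_B)=C^\alpha_{\sigma_E}(X_E)$ for all $\alpha$. In particular,*

$$
\operatorname{tr}[X_B\sigma_B^{-1}X_B]=\operatorname{tr}[X_E\sigma_E^{-1}X_E]. \tag{3.1}
$$

*Proof.* We use a repetition code on two nearby inputs, of the kind studied numerically in [6]. For large $m$ set

$$
\ell=\sqrt{\log m},\qquad \epsilon=\sqrt{2\ell/m},\qquad \rho=\sigma+\epsilon X .
$$

Then $m\epsilon^3=O(m^{-1/3})$, which is $o(e^{-C\ell})$ for every constant $C$. For $Y\in\{B,E\}$ write $c_Y(\alpha)=C^\alpha_{\sigma_Y}(X_Y)$. By (2.2) and the hypothesis,

$$
\big(\operatorname{tr}[\rho_Y^\alpha\sigma_Y^{1-\alpha}]\big)^m=e^{-\ell c_Y(\alpha)+o(1)},\qquad
\Delta_m:=mD(\rho_E\|\sigma_E)-mD(\rho_B\|\sigma_B)=O(m^{-1/3}). \tag{3.2}
$$

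Let the bit $U$ select the input $\rho^{\otimes m}$ with probability $q$ and $\sigma^{\otimes m}$ otherwise, and let $\tau$ be the average input.

*Step 1: Bob and Eve have almost the same uncertainty.* We have

$$
I(U;Y^m)=q\,mD(\rho_Y\|\sigma_Y)-D(\tau_{Y^m}\|\sigma_Y^{\otimes m}).
$$

Since $P^{(1)}(W^{\otimes m})=0$, the function $H(E^m)-H(B^m)$ is concave in the input and lies below its tangent at $\sigma^{\otimes m}$. This says precisely that $D(\tau_{B^m}\|\sigma_B^{\otimes m})\leq D(\tau_{E^m}\|\sigma_E^{\otimes m})$. Hence $I(U;E^m)-I(U;B^m)\leq q\Delta_m$. The left side is also nonnegative, again because $P^{(1)}(W^{\otimes m})=0$. So for every $q\in(0,1)$,

$$
|H(U|B^m)-H(U|E^m)|\leq\Delta_m . \tag{3.3}
$$

*Step 2: the exponent of the uncertainty.* Fix $\alpha\in(0,1)$. Let $Y$ be one of the two outputs and $Y'$ the other. Choose $q$ such that

$$
\frac{q}{1-q}=e^{\ell c_Y'(\alpha)},
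$$

and put $w=q^\alpha(1-q)^{1-\alpha}$. Note that $|\log w|=O(\ell)$. The upper bounds in (2.4) and (2.5), together with (3.2), give

$$
H(U|Y'^m)\leq O(\ell)\,w\,e^{-\ell c_{Y'}(\alpha)}. \tag{3.4}
$$

For $Y$ we use the lower bounds. Let $(r_i,e_i)$ and $(s_j,f_j)$ be the eigenvalues and eigenvectors of $\rho_Y^{\otimes m}$ and $\sigma_Y^{\otimes m}$. Draw $(i,j)$ with probability proportional to $r_i^\alpha s_j^{1-\alpha}|\langle e_i|f_j\rangle|^2$, and set $\Lambda=\log\frac{qr_i}{(1-q)s_j}$. For fixed $t\in[-1,1]$, equation (3.2) gives

$$
\mathbb E\,e^{t\Lambda}=\exp\Big(\ell\big[t\,c_Y'(\alpha)-c_Y(\alpha+t)+c_Y(\alpha)\big]+o(1)\Big)\leq e^{Ct^2\ell+o(1)},
$$

with $C$ independent of $t$ and $m$. For $t>0$ we have $e^{t\mathbb E|\Lambda|}\leq\mathbb E e^{t\Lambda}+\mathbb Ee^{-t\Lambda}$, so $\limsup_m\mathbb E|\Lambda|/\ell\leq Ct$. Letting $t\to0$ shows that $\mathbb E|\Lambda|=o(\ell)$. Therefore

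$$
H(U|Y^m)\geq\tfrac12\,w\,\big(\operatorname{tr}[\rho_Y^\alpha\sigma_Y^{1-\alpha}]\big)^m\,\mathbb E\,e^{-|\Lambda|}\geq w\,e^{-\ell c_Y(\alpha)-o(\ell)}. \tag{3.5}
$$

Here the first inequality uses (2.5), (2.4) and $\min\{x,y\}\geq x^\alpha y^{1-\alpha}e^{-|\log(x/y)|}$. The second is Jensen's inequality.

*Step 3: comparison.* Combining (3.3)–(3.5) gives

$$
e^{-\ell c_Y(\alpha)-o(\ell)}\leq O(\ell)\,e^{-\ell c_{Y'}(\alpha)}+\Delta_m/w .
$$

The last term is $o(e^{-C\ell})$ for every $C$, so $c_Y(\alpha)\geq c_{Y'}(\alpha)$. Either output could be taken as $Y$, and therefore $c_B=c_E$ on $(0,1)$. Both functions are entire, so they agree everywhere. The value $\alpha=2$ gives (3.1). ∎

## 3.2 Full-rank channels

On a full-rank channel Eve retains all of the quantity in (3.1), while Bob loses a fixed fraction of it.

**Proposition 2.** *Let $W$ have full rank and $P(W)=0$. Then $K_{\sigma_B}(X_B)<K_{\sigma_E}(X_E)$ for every state $\sigma>0$ and every nonzero traceless Hermitian $X$ in $\mathcal A$.*

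*Proof.* Restrict Eve's space to the range of $\Theta$, so that $\Theta$ is invertible. By (F2),

$$
\operatorname{tr}[X_E\sigma_E^{-1}X_E]=\operatorname{tr}\big[\Theta\,\kappa(X\sigma^{-1}X)\,\Theta^\dagger\big]=\operatorname{tr}[X\sigma^{-1}X]>0,
$$

where the last equality holds because $\mathcal E$ preserves the trace.

For Bob, apply $(1-\delta)\mathcal B'$ to each entry of the positive semidefinite matrix $\begin{pmatrix}\sigma&X\\X&X\sigma^{-1}X\end{pmatrix}$. Since $(1-\delta)\mathcal B'(\sigma)\leq\sigma_B$ and $(1-\delta)\mathcal B'(X)=X_B$, we obtain

$$
\begin{pmatrix}\sigma_B&X_B\\X_B&(1-\delta)\mathcal B'(X\sigma^{-1}X)\end{pmatrix}\geq0 .
$$

Taking the trace of the Schur complement gives

$$
\operatorname{tr}[X_B\sigma_B^{-1}X_B]\leq(1-\delta)\operatorname{tr}[X\sigma^{-1}X].
$$

So (3.1) fails, and by Proposition 1 the inequality (2.6) is strict. ∎

It remains to show that this strict inequality survives a perturbation of the channel, including for inputs close to the boundary of the state space.

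**Theorem 3.**

1. *Let $W$ have full rank and $P(W)=0$. For every $n$, all wiretap channels $W'$ with the same input and output systems that are sufficiently close to $W$ satisfy $P^{(1)}(W'^{\otimes n})=0$.*

2. *Let $W_p$, $p\in[a,b]$, be a continuous family with $P(W_a)>0$ and $P(W_b)=0$. Let $p_*$ be the smallest $p$ with $P(W_p)=0$, and assume that $W_{p_*}$ has full rank. Then for every $n$ there is $p_n<p_*$ such that all $p\in(p_n,p_*)$ satisfy*
$$
P^{(1)}(W_p^{\otimes k})=0\ \text{ for all }k\leq n,\qquad\text{but}\qquad P(W_p)>0 .
$$

*Proof.* For the first part we may take $n=1$, since $W^{\otimes n}$ also has full rank and zero private capacity.

Suppose that $W_j=(\mathcal B_j,\mathcal E_j)$ converges to $W$ and that $P^{(1)}(W_j)>0$ for all $j$. By (2.6) there are states $\sigma_j>0$ and traceless Hermitian $X_j$ of norm one with

$$
K_{\mathcal E_j(\sigma_j)}(\mathcal E_j(X_j))<K_{\mathcal B_j(\sigma_j)}(\mathcal B_j(X_j)).
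$$

Pass to a subsequence with $\sigma_j\to\sigma$ and $X_j\to X\neq0$. The state $\sigma$ may be singular, but $\sigma_B>0$ by (F1). Hence the right side converges to $K_{\sigma_B}(X_B)$. On the left side, the first integrand in (2.1) is nonnegative and converges for every $t>0$. Fatou's lemma gives

$$
K_{\sigma_E}(X_E)\leq K_{\sigma_B}(X_B)<\infty. \tag{3.6}
$$

Finiteness means that the range of $X_E$ lies in that of $\sigma_E$. As $\Theta$ is injective, the range of $\kappa(X)$ lies in that of $\kappa(\sigma)$. Let $\Pi\in\mathcal A$ be the support projection of $\sigma$. Then $\kappa((I-\Pi)X)=0$, and so $X=\Pi X\Pi$.

Now restrict $W$ to $\Pi\mathcal A\Pi$. The restriction has full rank and zero private capacity, and $\sigma$ is positive definite in this algebra. Thus (3.6) contradicts Proposition 2.

For the second part, $P$ is a supremum of continuous functions of the channel, so its zero set is closed. Hence $p_*$ exists and exceeds $a$. Apply the first part to $W_{p_*}$, and note that $P^{(1)}(W_p^{\otimes k})$ is nondecreasing in $k$. ∎

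**Corollary 4.** *For every $n$ there is a nonempty open interval of error probabilities $p$ on which $P^{(1)}(\mathcal D_p^{\otimes n})=0$ and $P(\mathcal D_p)>0$.*

*Proof.* We have $P(\mathcal D_0)=\log2$ and $P(\mathcal D_{3/4})=0$, and the Choi matrix of $\mathcal D_p$ is positive definite for $0<p\leq3/4$. ∎

The same proof applies to any channel with positive private capacity that is gradually mixed with the completely depolarizing channel.

For classical input, fix two distinct nonorthogonal pure states for Eve, and let the crossover probability of Bob's binary symmetric channel run from $0$ to $1/2$. Theorem 3 applies again. So one input bit, a classical receiver and one qubit for the eavesdropper already require unboundedly many uses.

# 4 Quantum Channel

We now turn to quantum communication. Throughout this section $X_B=\mathcal N(X)$ and $X_E=\mathcal N^c(X)$, and the systems $B$ and $E$ are restricted to the supports of $\mathcal N(I)$ and $\mathcal N^c(I)$.

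## 4.1 Zero coherent information

The erasure channel with erasure probability $1/2$ has zero coherent information on every input and zero capacity. The results of [3, 4, 5, 7] show that particular noisy channels behave differently. The following theorem decides the matter for all channels.

**Theorem 5.** *Let $\mathcal N$ be a channel and $\sigma>0$ a state with $I_c(\sigma,\mathcal N)=0$. Then $Q(\mathcal N)=0$ if and only if $\mathcal N$ is both degradable and antidegradable.*

Only the forward implication needs proof. So we assume $Q(\mathcal N)=0$ and $I_c(\sigma,\mathcal N)=0$ in the next three lemmas.

The idea is that the channel superactivates itself. At zero coherent information, many uses transmit a fixed system with fidelity close to $1/2$, as in the second-order coding theorems [20, 21]. They therefore simulate the erasure channel, which activates one further use as in the work of Smith and Yard [22].

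For a state $\omega>0$, let $S(\omega)$ be the outcome of measuring $\log\omega_E-\log\omega_B$ on $V\omega V^\dagger$. Its mean is $I_c(\omega,\mathcal N)$. We say that $\mathcal N$ *fluctuates* if there are states $\omega_m>0$ such that the sum $S_m$ of $m$ independent copies of $S(\omega_m)$ satisfies

$$
\Pr[S_m\geq m^{1/10}]\to\tfrac12. \tag{4.1}
$$

**Lemma 6.** *Either $\mathcal N$ fluctuates, or it is both degradable and antidegradable.*

*Proof.* If $S(\sigma)$ has positive variance, the central limit theorem gives (4.1) with $\omega_m=\sigma$.

Otherwise $(\log\sigma_E-\log\sigma_B)V=0$. Then $V=\sum_sV_s$, where $V_s$ maps into the tensor product of the eigenspaces of $\sigma_B$ and $\sigma_E$ for a common eigenvalue $s$. Consequently $X_B=\bigoplus_s\operatorname{tr}_E[V_sXV_s^\dagger]$ commutes with $\sigma_B$ for every $X$, and likewise for $E$.

Consider the quadratic form on Hermitian operators

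$$
g(X)=K_{\sigma_B}(X_B)-K_{\sigma_E}(X_E)=\operatorname{tr}[\sigma_B^{-1}X_B^2]-\operatorname{tr}[\sigma_E^{-1}X_E^2].
$$

Since $Q(\mathcal N)=0$, the state $\sigma$ is an interior maximum of $I_c$. So for traceless $X$,

$$
I_c(\sigma+\epsilon X,\mathcal N)=-\tfrac{\epsilon^2}{2}g(X)+O(\epsilon^3),\qquad g(X)\geq0 .
$$

As $g(X+t\sigma)=g(X)$, the form $g$ is positive semidefinite on all Hermitian operators. If $X$ is a rank-one projection, the two marginals of each $V_sXV_s^\dagger$ have the same nonzero spectrum, so $g(X)=0$. A positive semidefinite form that vanishes on a spanning set is zero. Hence $I_c(\sigma+\epsilon X,\mathcal N)=O(\epsilon^3)$ for every traceless Hermitian $X$.

For such an $X$ put $\omega=\sigma+\epsilon X$, $a=\sigma_B^{-1}X_B$ and $a'=\sigma_E^{-1}X_E$. The operators $a$ and $a'$ are Hermitian, and

$$
(\log\omega_E-\log\omega_B)V=\epsilon\,(a'-a)V+O(\epsilon^2).
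$$

Suppose that $(a'-a)V\neq0$ for some $X$. Then $S(\omega)$ has variance $v\epsilon^2+O(\epsilon^3)$ with $v>0$. Taking $\epsilon=m^{-1/3}$, the sum $S_m$ has bounded mean, variance asymptotic to $vm^{1/3}$, and uniformly bounded summands. Lindeberg's central limit theorem gives (4.1).

In the remaining case $aV=a'V$ for all $X$. For any operator $b$ on $B$,

$$
V^\dagger abV=V^\dagger a'bV=V^\dagger ba'V=V^\dagger baV .
$$

So $a$ commutes with every output of $\mathcal N$, and hence all outputs of $\mathcal N$ commute. Such a channel is entanglement breaking and therefore antidegradable [23]. The same argument applies to $\mathcal N^c$. ∎

**Lemma 7.** *If $\mathcal N$ fluctuates, then $H(FB)=H(FE)$ for every system $F$ and every input $\eta_{FA}$ with $\eta_A=\sigma$.*

*Proof.* Let $\psi_{RBE}$ be the pure state obtained by sending a purification of $\omega_m^{\otimes m}$ through $V^{\otimes m}$, and put $t=m^{1/10}$. Write $\psi_B=\sum_j\mu_j\Pi_j$, with at most $\nu=(m+1)^{d_B}$ distinct eigenvalues $\mu_j$. Let $\Pi_j'$ project onto the eigenvalues of $\psi_E$ that are at least $e^t\mu_j$, and set $\Pi=\sum_j\Pi_j\otimes\Pi'_j$.

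By (4.1), $\|\Pi\psi\|^2\to1/2$. Moreover

$$
\operatorname{tr}_B[\Pi\psi\Pi]=\sum_j\Pi_j'\operatorname{tr}_B[\Pi_j\psi\Pi_j]\,\Pi_j'\leq\sum_j\mu_j\,I_R\otimes\Pi_j'\leq\nu e^{-t}\,I_R\otimes\psi_E ,
$$

where the first inequality holds because $\operatorname{tr}_B[\Pi_j\psi\Pi_j]$ has the same nonzero spectrum as $\mu_j\Pi_j$.

We use the following consequence of one-shot decoupling [24] and Uhlmann's theorem. If a pure state $\psi'$ satisfies $\psi'_{RE}\leq\gamma\,I_R\otimes\tau_E$ for some state $\tau_E$, then local operations and classical communication from $R$ to $B$ turn it into a maximally entangled state of dimension $d$ with fidelity at least $1-\sqrt{d\gamma}$. For $\psi'=\Pi\psi/\|\Pi\psi\|$ and fixed $d$, this fidelity tends to one.

The fidelity reached by this protocol is the expectation of an operator $0\leq M\leq I$ in the initial state. Thus $\|M\psi'-\psi'\|\to0$. Running the protocol on $\psi$ instead gives

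$$
\langle\psi|M|\psi\rangle\geq|\langle\psi'|M|\psi\rangle|^2=\|\Pi\psi\|^2-o(1)=\tfrac12-o(1).
$$

Twirling the resulting state and teleporting through it yields the channel $\tau\mapsto\mu\tau+(1-\mu)I/d$ with $\mu\geq\frac12-d^{-2}-o(1)$. Embed $F$ in $\mathbb C^d$, and let Bob declare an erasure when he finds the output outside $F$. Up to an error $O(\dim F/d)$ this is an erasure channel with transmission probability $\mu$, and Bob can lower this probability at will. Hence finitely many uses of $\mathcal N$ and forward classical communication simulate the $1/2$-erasure channel $\mathcal Z$ on $F$ to any accuracy.

Forward classical communication does not increase the quantum capacity [25]. Since $Q(\mathcal N)=0$, continuity of the coherent information gives

$$
0\geq I_c(\eta,\mathcal Z\otimes\mathcal N)=\tfrac12\big[H(FB)-H(E)\big]+\tfrac12\big[H(B)-H(FE)\big].
$$

As $H(B)=H(E)$ for the input $\sigma$, this reads $H(FB)\leq H(FE)$. The same inequality holds for a system $F'$ that purifies $\eta_{FA}$. But $H(F'B)=H(FE)$ and $H(F'E)=H(FB)$, so equality follows. ∎

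In the last step we recover the channel from these entropies. That modular correlation functions determine a quantum statistical experiment goes back to [26]. Here we read them off from the Taylor coefficients of the entropy.

**Lemma 8.** *If $H(FB)=H(FE)$ for all $\eta_{FA}$ with $\eta_A=\sigma$, then $\mathcal N$ is both degradable and antidegradable.*

*Proof.* Take $k\geq2$, numbers $a_1,\dots,a_k>0$ and operators $X_1,\dots,X_k$ on $A$. With indices modulo $k$, set

$$
\eta=\sum_ja_j|j\rangle\langle j|\otimes\sigma+\sum_j\Big(z_j|j\rangle\langle j+1|\otimes X_j+\bar z_j|j+1\rangle\langle j|\otimes X_j^\dagger\Big).
$$

For small complex $z_j$ this operator is positive, and its $A$ marginal is proportional to $\sigma$. So its two outputs have equal entropy.

For $M>0$, the term of degree $k$ in $Y$ of $\operatorname{tr}[(M+Y)\log(M+Y)]$ is

$$
\frac{(-1)^k}{k}\int_0^\infty\operatorname{tr}\big[\big((M+s)^{-1}Y\big)^k\big]ds .
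$$

Comparing the coefficients of $z_1\cdots z_k$, we find that

$$
\int_0^\infty\operatorname{tr}\prod_{j=1}^k\big[(a_j\sigma_B+s)^{-1}\mathcal N(X_j)\big]\,ds
$$

is unchanged when $(\sigma_B,\mathcal N)$ is replaced by $(\sigma_E,\mathcal N^c)$.

Let $u_j>0$ with $\sum_ju_j=1$. Put $a_k=1$, multiply by $\prod_{j<k}a_j^{-u_j}$, and integrate first over $a_1,\dots,a_{k-1}$ and then over $s$, using

$$
\int_0^\infty\frac{a^{-u}\,da}{ax+y}=\frac{\pi}{\sin\pi u}\,x^{u-1}y^{-u}\qquad(0<u<1).
$$

The order of integration is irrelevant, because in an eigenbasis of $\sigma_B$ the integrand is a finite linear combination of positive functions with finite iterated integrals. After cancelling a common constant we obtain

$$
\operatorname{tr}\prod_{j=1}^k\big[\sigma_B^{u_j-1}\mathcal N(X_j)\big]=\operatorname{tr}\prod_{j=1}^k\big[\sigma_E^{u_j-1}\mathcal N^c(X_j)\big]. \tag{4.2}
$$

By analyticity this holds for all real $u_j$ with sum one. For $k=1$ it is trivial.

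For real $t$ define $y_B(t,X)=\sigma_B^{t-1}X_B\sigma_B^{-t}$, and let $\mathfrak A_B$ be the algebra generated by these operators. It is a unital $*$-algebra, because $y_B(t,\sigma)=I$ and $y_B(t,X)^\dagger=y_B(1-t,X^\dagger)$. Define $y_E$ and $\mathfrak A_E$ in the same way.

By (4.2), every word in the $y_B$ has the same expectation in $\sigma_B$ as the corresponding word in the $y_E$ has in $\sigma_E$. Both states are faithful, so a polynomial $w$ in the generators vanishes exactly when $w^\dagger w$ has expectation zero. Hence $y_B(t,X)\mapsto y_E(t,X)$ extends to a state-preserving $*$-isomorphism $\iota:\mathfrak A_B\to\mathfrak A_E$.

The algebra $\mathfrak A_B$ is invariant under $b\mapsto\sigma_B^tb\,\sigma_B^{-t}$ for real $t$, and so also for imaginary $t$. By Takesaki's theorem [27] there is a conditional expectation $\Gamma$ onto $\mathfrak A_B$ that preserves the state $\sigma_B$. Since $X_B=\sigma_By_B(0,X)$, every operator $b$ on $B$ satisfies

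$$
\operatorname{tr}[X_Bb]=\operatorname{tr}\big[\sigma_B\,y_B(0,X)\,\Gamma(b)\big]=\operatorname{tr}\big[\sigma_E\,y_E(0,X)\,\iota(\Gamma(b))\big]=\operatorname{tr}\big[X_E\,\iota(\Gamma(b))\big].
$$

The map $\iota\circ\Gamma$ is unital and completely positive, so its adjoint is a channel that turns $\mathcal N^c$ into $\mathcal N$. Exchanging $B$ and $E$ gives the other direction. ∎

Lemmas 6–8 prove Theorem 5. As an application we settle the question examined numerically in [4, 5].

**Corollary 9.** *Consider a qubit Pauli channel whose error distribution has entropy $\log2$, so that the hashing bound is zero. Its quantum capacity is positive unless the distribution is a permutation of $(\frac12,\frac12,0,0)$.*

*Proof.* The maximally mixed input has zero coherent information. If $Q=0$, the channel is degradable by Theorem 5. A degradable channel with qubit output has Choi rank at most two [23], so at most two of the probabilities are nonzero. ∎

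## 4.2 The concatenated polar scheme

We first recall what we need from [13], for a channel with qubit input and the maximally mixed input state. Let $Z^L$ be uniformly random bits, sent in the computational basis, and let $U^L=Z^LG_L$ be their polar transform [28]. The inner layer discloses the bits in the frozen set $\mathcal F$ of a polar code for Bob's channel. By polarization,

$$
|\mathcal F|\log2=LH(Z|B)+o(L),\qquad\sum_{i\notin\mathcal F}H(U_i|U^{i-1}B^L)=o(L). \tag{4.3}
$$

The outer layer reconciles the phase information of the remaining qubits over many inner blocks. Its yield per block is $|\mathcal F^c|\log2$ minus Bob's uncertainty about the phase. By the uncertainty relation [13, Lemma 2] this equals Eve's uncertainty about the amplitude. The asymptotic rate is therefore

$$
R=\liminf_{L\to\infty}\tfrac1LH(U_{\mathcal F^c}|U_{\mathcal F}E^L)=I_c(I/2,\mathcal N)+\liminf_{L\to\infty}\tfrac1LI(U_{\mathcal F};E^L). \tag{4.4}
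$$

The second equality follows from the chain rule, (4.3) and $I_c(I/2,\mathcal N)=H(Z|E)-H(Z|B)$.

The open question is whether the last term can be positive. We bound it on a single branch of the polar recursion, a device used in [29] to show that polarized sets need not be aligned. Put $\sigma=I/2$ and $X=\operatorname{diag}(\frac12,-\frac12)$, and define

$$
\gamma_Y=\operatorname{tr}\big[X_Y\sigma_Y^{-1/2}X_Y\sigma_Y^{-1/2}\big],\qquad Y\in\{B,E\}.
$$

**Theorem 10.** *Let $\mathcal N$ have qubit input. Let $k$ be a power of two and $T=Z_1\oplus\dots\oplus Z_k$. Then*

$$
R\geq I_c(I/2,\mathcal N)+\tfrac1k\big[I(T;E^k)-I(T;B^k)\big]. \tag{4.5}
$$

*If $\gamma_E>\gamma_B$, the bracket is positive for large $k$, so that $R>I_c(I/2,\mathcal N)$.*

*Proof.* Let $L=kM$. The first half of $Z^LG_L$ is $(Z_1\oplus Z_2,Z_3\oplus Z_4,\dots)G_{L/2}$. Iterating, $U^M=T^MG_M$, where $T_1,\dots,T_M$ are the parities of consecutive groups of $k$ inputs. Hence $H(U^M|Y^L)=MH(T|Y^k)$ for both outputs.

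Let $\mathcal F_0=\mathcal F\cap\{1,\dots,M\}$. The chain rule and (4.3) give $|\mathcal F_0|\log2\geq MH(T|B^k)-o(L)$. Therefore

$$
I(U_{\mathcal F};E^L)\geq I(U_{\mathcal F_0};E^L)\geq|\mathcal F_0|\log2-H(U^M|E^L)\geq M\big[H(T|B^k)-H(T|E^k)\big]-o(L),
$$

which proves (4.5).

Given $T$, the state of $Y^k$ is $\tau\pm\xi$, where $\tau=\sigma_Y^{\otimes k}$ and $\xi=X_Y^{\otimes k}$. So $I(T;Y^k)$ is the average of $D(\tau\pm\xi\|\tau)$ over the two signs. Bounding $D$ by the sandwiched Rényi divergence of order two [30] gives

$$
I(T;B^k)\leq\log(1+\gamma_B^k)\leq\gamma_B^k .
$$

For Eve we use that $K$ decreases when its base point increases, and that $\tau\pm t\xi\leq2\tau$. This gives

$$
D(\tau\pm\xi\|\tau)=\int_0^1(1-t)K_{\tau\pm t\xi}(\xi)\,dt\geq\tfrac14K_\tau(\xi).
$$

Let $s_i$ be the eigenvalues of $\sigma_E$. Let $\Omega$ be a sum of $k$ independent variables, each equal to $\log(s_i/s_j)$ with probability $|(X_E)_{ij}|^2/(\gamma_E\sqrt{s_is_j})$. These variables are symmetric and bounded, so $\mathbb E|\Omega|=O(\sqrt k)$. By (2.1) and Jensen's inequality,

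$$
K_\tau(\xi)=\gamma_E^k\;\mathbb E\,\frac{\Omega/2}{\sinh(\Omega/2)}\geq\gamma_E^k\,\mathbb E\,e^{-|\Omega|/2}\geq\gamma_E^k\,e^{-O(\sqrt k)} .
$$

If $\gamma_E>\gamma_B$, this exceeds $4\gamma_B^k$ for large $k$. ∎

For the depolarizing channel, let $p_g=0.18384\ldots$ be defined by $\lambda^3+\lambda^2=1$, and let $p_h\approx0.18929$ be the zero of the hashing bound. The point $p_g$ was identified in [31] as the one beyond which the maximally mixed input is no longer a local maximum of the coherent information at all block lengths. The polar scheme realizes a gain from the same point on.

**Corollary 11.** *There is $\eta>0$ such that $R>Q^{(1)}(\mathcal D_p)$ for all $p\in(p_g,p_h+\eta)$.*

*Proof.* We have $\gamma_B=\lambda^2$ and

$$
\gamma_E=2\sqrt{(1-p)p/3}+2p/3=\tfrac12\Big[\sqrt{(1+3\lambda)(1-\lambda)}+1-\lambda\Big].
$$

For $\lambda\geq1/2$, squaring shows that $\gamma_E>\gamma_B$ is equivalent to $\lambda^3+\lambda^2<1$. Theorem 10 gives $R>I_c(I/2,\mathcal D_p)\geq0$ on $(p_g,p_h]$. For fixed $k$ the bound (4.5) is continuous in $p$, so $R>0$ slightly beyond $p_h$ as well.

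It remains to check that $Q^{(1)}(\mathcal D_p)=\max\{0,I_c(I/2,\mathcal D_p)\}$ in this range, where $\lambda<0.755$. A qubit whose Bloch vector has squared length $u$ has entropy $\log2-\Phi(u)$, with $\Phi(u)=\sum_{j\geq1}\frac{u^j}{2j(2j-1)}$. Put $w=(1-\lambda)/2$ and $c=\lambda/(1-w)$. By covariance we may take the input diagonal. Eve's state then splits into two qubit blocks of weights $w$ and $1-w$, and up to a constant the coherent information is

$$
f(u)=-\Phi(\lambda^2u)+w\,\Phi(u)+(1-w)\,\Phi\big(c^2+(1-c^2)u\big).
$$

The Taylor coefficients of $\Phi''$ are positive and increasing, so both $\Phi''(u)$ and $(1-u)\Phi''(u)$ are increasing. It follows that

$$
f''(u)\geq\Phi''(u)\big[-\lambda^4+w+(1-w)(1-c^2)\big]=\Phi''(u)\Big[1-\frac{2\lambda^2}{1+\lambda}-\lambda^4\Big]>0 .
$$

So $f$ is convex. Its maximum is attained at the maximally mixed input or at a pure input, and a pure input has coherent information zero. ∎

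# 5 Conclusions and outlook

## 5.1 Further directions

The proof of Theorem 3 relies on analytic continuation and compactness. It gives no bound on how fast the required block length grows near the threshold, and it does not locate the threshold. Both would be worth knowing for the depolarizing channel.

Our results on unbounded block length concern families of channels. They do not exhibit a single channel whose private capacity differs from its normalized $n$-letter value for every $n$.

Proposition 1 holds for all wiretap channels, but Theorem 3 needs some rank condition, since for classical wiretap channels one use decides positivity. A complete description of the exceptions, in the manner of Theorem 5, remains to be found.

The gain guaranteed by Theorem 10 is small, because it uses one branch of the polar recursion. We have not determined the exact value of (4.4), or whether it can equal the quantum capacity of a channel with superadditive coherent information.

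## 5.2 Conclusion

We studied what happens when receiver and eavesdropper are exactly tied. For private communication, a tie in Fisher information at zero capacity forces equalities that no full-rank channel satisfies. As a result, no finite block length reaches the private capacity threshold of the depolarizing channel, or of any continuous family that has full rank at its threshold.

For quantum communication, a tie in entropy on a full-rank input gives positive capacity unless the two outputs can simulate each other. Near the hashing threshold of the depolarizing channel, the existing concatenated polar scheme already exceeds the coherent information.
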